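# Robust sequencing with release dates: minimizing the pending weight at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ weighted jobs with release dates on a single preemptive machine and ask for one schedule that nearly minimizes the weight of pending jobs at every point in time. We compute in polynomial time a priority sequence that is always within a factor $O(\log\log n)$ of the minimum. This is best possible, even though the whole instance is known in advance. Equivalently, the price of robustness for weighted flow time is $\Theta(\log\log n)$ if unexpected slowdowns and breakdowns affect the machine and the supply of jobs alike. A second polynomial time algorithm always stays within an additive $O(\log n)$ times the largest weight, which is also best possible. Randomized schedules lose a factor $\Omega(\log\log\log n)$.

Finally, for release dates that are fixed in real time and at most $k$ unexpected changes of speed, we show that recomputing the sequence after each change keeps the pending weight within an additive $O((k+1)\log n)$ times the largest weight of a clairvoyant optimum.

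## 1 Introduction

When a machine breaks down, every waiting job suffers the full delay. A schedule for an unreliable machine should therefore keep little weight waiting at every moment. This is known to be possible in two cases. If all jobs have the same weight, the shortest remaining processing time rule (SRPT) minimizes the number of pending jobs at all times simultaneously [11]. If all jobs have the same release date, Marchetti-Spaccamela, Megow, Skutella, and Stougie [10] give a sequence that is always within a factor 4 of the minimum, and a random sequence that achieves $e$ in expectation. Both factors are optimal [7]. In this paper we determine what can be achieved when jobs differ in both weight and release date.

Formally, we are given a set $J$ of $n\ge4$ jobs with release dates $r_j\ge0$, processing times $p_j>0$, and weights $w_j>0$. The largest weight is $w_{\max}$. A sequence $\pi$ defines a preemptive schedule in which the machine always processes the first released, unfinished job of $\pi$. Job $j$ is *pending* at time $t$ if $r_j\le t<C_j$, where $C_j$ is its completion time. Let $W^\pi(t)$ be the weight pending at time $t$, and let $W^*(t)$ be the minimum of this quantity over all preemptive schedules. The minimizing schedule may be different for every $t$.

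We want one sequence that is good for all objectives

$$\sum_{j\in J}w_j\,\bigl(g(C_j)-g(r_j)\bigr),\tag{1}$$

where $g$ is non-decreasing and left-continuous. On a reliable machine, (1) is the weighted flow time under a price of waiting that varies over time. On an unreliable machine, let $g$ convert the machine's clock into real time. Then (1) is the weighted flow time, provided that jobs are released by the machine's clock, as in a production line that slows down or stops as a whole. Without release dates this is the model of [10]. The *price of robustness* is the best factor that a single sequence can guarantee against an optimum that knows $g$. It is also the best $c$ for which $W^\pi(t)\le c\,W^*(t)$ can be guaranteed for all $t$.

Our main result is that the price of robustness is $\Theta(\log\log n)$. We also determine the best additive guarantee: one can achieve $W^\pi(t)\le W^*(t)+O(\log n)\,w_{\max}$ for all $t$, and the logarithm is necessary. Thus the optimality of SRPT at all times extends to arbitrary weights, offline, up to the weight of logarithmically many jobs. Both upper bounds are attained in polynomial time and are proved in Section 2.

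The algorithms rest on an exchange property of the job sets that can be pending at a given time. It implies that committing to an optimal set at one time increases the optimum at any other time by at most $w_{\max}$. Bisection of the time axis then gives the additive bound. For a target value $B$ of the pending weight, this takes care of all jobs lighter than $B/\log n$, and only $O(\log\log n)$ weight classes remain. We divide the machine time among the classes by a generalization of the balancing rule of Bansal and Dhamdhere [5]. The different target values are combined by doubling, as in [10].

The best previous guarantees at all times that we know of come from online algorithms for weighted flow time. They are logarithmic in the ratio of the largest to the smallest weight [5], processing time, or density [3], which gives $O(\log n)$ when these ratios are polynomially bounded. Offline, there is an approximation scheme for $g(t)=t$ [1]. For any one given $g$ there is an $O(\log\log P)$-approximation, where $P$ is the processing time ratio [6]. These offline algorithms do not provide one schedule for all $g$.

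Section 3 contains the matching lower bounds and a lower bound of $\Omega(\log\log\log n)$ for randomized schedules. Non-constant lower bounds for *online* algorithms are due to Bansal and Chan [4] and, with randomization, to Lindermayr [9], whose bound in terms of $n$ has the same order as our randomized one. We borrow their idea of releasing a heavy job after a series of jobs of rapidly decreasing size, and from [9] the use of geometrically decreasing probabilities. Their arguments need uncertainty about future arrivals. In ours the instance is completely known, and only the time of a single breakdown is hidden. The construction also shows that the logarithmic dependence on the weight ratio in [5] is optimal as a guarantee at all times, even offline. We leave open where the randomized price of robustness lies between $\log\log\log n$ and $\log\log n$.

If release dates stay fixed in real time while the machine is disrupted, a fixed sequence can be much worse [10]: it loses a factor $\Omega(\log n/\log\log n)$ even for unit weights [7]. In Section 4 we show that our additive guarantee carries over to this setting if the sequence is recomputed after each disruption. The error then grows linearly in the number of disruptions.

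## 2 Robust sequencing algorithms

Logarithms are to base 2. For $S\subseteq J$ we write $p(S)$ and $w(S)$ for the total processing time and weight, and we let $J_t:=\{j: r_j\le t\}$. We begin with the analogue of [10, Lemma 1].

**Lemma 1.** *A schedule $\sigma$ is within a factor $c$ of the optimum of (1) for all $g$ if and only if $W^\sigma(t)\le c\,W^*(t)$ for all $t$. The same holds for random schedules and expected values.*

*Proof.* The value of (1) is $\int W^\sigma\,dg$, and the optimum is at least $\int W^*dg$. This gives the "if" part. A breakdown of length $\ell$ at time $t$ corresponds to $g(x)=x$ for $x\le t$ and $g(x)=x+\ell$ for $x>t$. Then (1) equals $\sum_jw_j(C_j-r_j)+\ell\,W^\sigma(t)$, and letting $\ell\to\infty$ gives the converse. □

**Covers.** Later we will divide the machine time among classes of jobs. Up to and including Theorem 1, we therefore allow the machine any known piecewise constant speed, including zero. Let $f(t)$ be the amount of processing available up to time $t$.

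The *deficit* $d_t(S)$ of a set $S$ is the work on $J_t\setminus S$ that is left at time $t$ if the machine processes only these jobs and never idles unnecessarily. By considering the start of the last busy period,

$$d_t(S)=\max_{0\le s\le t}\Bigl[\,p(\{j\notin S: s\le r_j\le t\})-\bigl(f(t)-f(s)\bigr)\Bigr].\tag{2}$$

We call $S$ a *cover* at time $t$ if $d_t(S)=0$. The pending jobs of any schedule form a cover. Conversely, for any cover there is a schedule in which no other job is pending at time $t$. Hence $W^*(t)$ is the minimum weight of a cover at time $t$.

The jobs released by time $u$ influence later deficits only through the work they leave at time $u$. This gives the following.

**Observation 1.** *Let $u\le t$. If $d_u(S')\le d_u(S)$ and $S'$ contains all jobs of $S$ released in $(u,t]$, then $d_t(S')\le d_t(S)$.*

Minimum covers can be found by a dynamic program in the style of Lawler and Moore [8]. Let $D_t(b):=\min\{d_t(S):w(S)\le b\}$, which is $\infty$ for $b<0$. Between release dates, $D_t(b)$ decreases at the speed of the machine until it reaches zero. The release of job $j$ causes the update

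$$D(b)\ \leftarrow\ \min\{D(b)+p_j,\ D(b-w_j)\}.\tag{3}$$

The value $W^*(t)$ is the least $b$ with $D_t(b)=0$. In particular, $W^*$ is a right-continuous step function that does not increase between release dates. To force $j$ into the cover or to exclude it, we omit one of the two terms in (3). For integer weights all this takes time polynomial in the input size and $w(J)$.

Sets $S_t\subseteq J_t$, given for some collection of times $t$, are *coherent* if $S_t\cap J_u\subseteq S_u$ whenever $u\le t$.

**Observation 2.** *Let $S_t$, $t\ge0$, be coherent covers that form a right-continuous step function of $t$. Let $\delta_j$ be the first time $t\ge r_j$ with $j\notin S_t$, or $\infty$ if there is none. If $\pi$ orders the jobs by non-decreasing $\delta_j$, then $W^\pi(t)\le w(S_t)$ for all $t$.*

Indeed, let $j\in J_t\setminus S_t$. By coherence, $j$ and all its predecessors in $\pi$ lie in $J_t\setminus S_t$. These jobs are processed as if no others were present. Since $S_t$ is a cover, they are complete by time $t$.

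**An additive guarantee.** We need light covers that are coherent. The main tool is an exchange property.

**Lemma 2.** *Let $S,T\subseteq J_t$, where $T$ is a cover at time $t$. There are sets $S'$ and $T'$ with $S\subseteq S'\subseteq S\cup T$ and $S\cap T\subseteq T'\subseteq T$ such that*

$$d_t(S')=0,\qquad d_t(T')\le d_t(S),\qquad w(S')+w(T')\le w(S)+w(T)+w_{\max}.$$

*Proof.* If $S$ is a cover, take $S'=S$ and $T'=T$. Otherwise add the jobs of $T\setminus S$ to $S$ in order of non-increasing release date until a cover is obtained. Let $j$ be the last job added and $X$ the set of jobs added before it. Put $S':=S\cup X\cup\{j\}$ and $T':=T\setminus X$. Only the bound on $d_t(T')$ needs an argument.

As $S\cup X$ is not a cover, its bracket in (2) is positive for some $s$. If $s>r_j$, then $S\cup X$ would contain all jobs of $T$ released in $[s,t]$, and the bracket for $T$ would be positive too. Hence $s\le r_j$, and all jobs of $X$ are released in $[s,t]$. The bracket for $S$ at $s$ therefore exceeds $p(X)$. Thus $d_t(T')\le d_t(T)+p(X)=p(X)<d_t(S)$. □

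The next algorithm receives a finite set of times, called *checkpoints*, and job sets $F\subseteq U$. Initially $F=\emptyset$ and $U=J$. A set $S$ is *admissible* at time $t$ if $F\cap J_t\subseteq S\subseteq U\cap J_t$.

**Algorithm B:** If there are no checkpoints, stop. Otherwise let $\tau$ be a median checkpoint and compute an admissible cover $K_\tau$ at time $\tau$ of minimum weight. Recurse on the checkpoints before $\tau$ with the pair $(K_\tau,\,U)$. Recurse on the checkpoints after $\tau$ with the pair $(F,\,K_\tau\cup(U\setminus J_\tau))$.

**Lemma 3.** *Given $N$ checkpoints, Algorithm B finds coherent covers with $w(K_t)\le W^*(t)+\lfloor\log N\rfloor\,w_{\max}$ at every checkpoint $t$.*

*Proof.* Consider a call with median $\tau$ and write $K:=K_\tau$. Let $T$ be an admissible cover at another checkpoint $t$ of this call. We show that the recursive call containing $t$ has an admissible cover at $t$ of weight at most $w(T)+w_{\max}$.

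*First case: $t<\tau$.* Apply Lemma 2 at time $t$ to $S:=K\cap J_t$ and $T$. By Observation 1, the set $T'\cup(K\setminus J_t)$ is a cover at time $\tau$. It is admissible because $F\cap J_t\subseteq S\cap T\subseteq T'\subseteq U$. The minimality of $K$ gives $w(T')\ge w(S)$, and so $w(S')\le w(T)+w_{\max}$. The cover $S'$ contains $K\cap J_t$ and lies in $U$, as required.

*Second case: $t>\tau$.* Apply Lemma 2 at time $\tau$ to $S:=T\cap J_\tau$ and the cover $K$, and call the resulting sets $S'$ and $K'$. The cover $S'$ is admissible at $\tau$, so $w(S')\ge w(K)$. Hence $w(K')\le w(S)+w_{\max}$. By Observation 1, the set $K'\cup(T\setminus J_\tau)$ is a cover at time $t$, and its weight is at most $w(T)+w_{\max}$. It is admissible in the recursive call because $F\cap J_\tau\subseteq S\cap K\subseteq K'\subseteq K$.

Each checkpoint becomes a median after at most $\lfloor\log N\rfloor$ recursive calls. So all required covers exist and obey the weight bound.

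For coherence, let $u<t$ be checkpoints and consider the call that contains both and has its median $\tau$ in $[u,t]$. Along the recursion $U$ only shrinks, so $K_t\cap J_\tau\subseteq K_\tau$. Along the calls containing $u$, the set $F\cap J_u$ only grows, so $K_\tau\cap J_u\subseteq K_u$. Together these give $K_t\cap J_u\subseteq K_u$. □

**Theorem 1.** *For every instance, on a machine of known piecewise constant speed, we can compute in polynomial time a sequence $\pi$ such that*

$$W^\pi(t)\le W^*(t)+(3\log n+2)\,w_{\max}\qquad\text{for all }t\ge0.$$

*Proof.* Round the weights up to multiples of $w_{\max}/n$. This increases $W^*$ by at most $w_{\max}$ and makes the dynamic program polynomial. The rounded function $W^*$ takes at most $n^2+1$ values. Take as checkpoints the release dates and the times at which it changes. Their number is at most $n(n^2+1)\le2n^3$.

Run Algorithm B and let $S_t:=K_u$, where $u$ is the last checkpoint with $u\le t$. Before the first release date let $S_t:=\emptyset$. Neither $J_t$ nor the rounded $W^*(t)$ changes between checkpoints. So the sets $S_t$ are coherent covers, and the claim follows from Lemma 3 and Observation 2. □

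**A multiplicative guarantee.** We return to a machine of unit speed. Theorem 1 is weak when single jobs are heavy compared with $W^*(t)$, so we treat such jobs separately. Bansal and Dhamdhere [5] balance the pending weights of classes of equally heavy jobs. We balance the *optimal* pending weights instead, which works for arbitrary classes.

**Lemma 4.** *Let $J$ be partitioned into classes. The time axis can be divided into finitely many intervals, each assigned to one class, such that $W_c^*(t)\le W^*(t)$ for every class $c$ and all $t$. Here $W_c^*$ is the minimum pending weight of class $c$ on a machine that runs only in the intervals assigned to $c$. For integer weights the construction takes time polynomial in the input size and $w(J)$.*

*Proof.* The value $W^*_c(t)$ depends only on the assignment before $t$. Proceed forward in time and always serve a class with largest $W_c^*(t)$. The choice has to be reconsidered only at release dates and when the value of the served class drops. This gives finiteness and the running time.

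Let $D^c_t$ be the table of the dynamic program for class $c$, and let $E_t(b):=\sum_cD_t^c(b)$. We claim that $E_t(b)\le D_t(b)$ for all $t$ and all $b\ge0$. Before the first release both sides are zero.

Consider a period without releases. If $E_t(b)>0$, then some class has $W_c^*(t)>b$, and hence so does the served class. Its entry $D_t^c(b)$ is positive and decreases at rate 1. Thus $E_t(b)$ decreases at rate 1 until it reaches zero, and the claim is preserved.

Now consider the release of a job $j$. By (3), and since all tables are non-increasing in $b$, the new value of $E(b)$ is at most $\min\{E(b)+p_j,\,E(b-w_j)\}$. By induction this is at most the new value of $D(b)$.

For $b=W^*(t)$ the claim gives $D_t^c(b)=0$ for every class $c$. □

Let $\lambda:=\lceil\log\log n\rceil$ and $\gamma:=3\lambda+4$. We first handle one target value $B$.

**Lemma 5.** *Given $B>0$, we can compute in polynomial time at most $n$ checkpoints and coherent covers at these checkpoints such that:*

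*(a) each cover has weight at most $\gamma B$ and contains no job heavier than $B$;*

*(b) if $J_t\neq\emptyset$ and $W^*(t)\le B$, then there is a checkpoint $u\le t$ with $J_u=J_t$.*

*Proof.* Replace all weights above $B$ by $4B$. Round the others up to the nearest number in $\{B,B/2,\dots,B/2^{\lceil\log n\rceil}\}$. After scaling, the new weights are integers of size $O(n)$. Let $\widehat W^*$ be the minimum pending weight for the new weights. If $W^*(t)\le B$, then $\widehat W^*(t)\le2B+n\cdot B/n=3B$.

For each release date $r$, take as a checkpoint the first time $t$ with $J_t=J_r$ and $\widehat W^*(t)\le3B$, if there is one. This gives (b).

Form one class for each of the new weights $4B,B,B/2,\dots,B/2^{\lambda-1}$. The remaining jobs form the *light* class, and their new weights are at most $B/\log n$. Divide the machine time according to Lemma 4. At every checkpoint, each class then has minimum pending weight at most $3B$.

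In each class of equal weights, run SRPT and take its pending sets, which are coherent. SRPT minimizes the number of pending jobs at all times [11]. This remains true on the intervals of the class, as one sees by cutting out all other intervals. So at a checkpoint no job of weight $4B$ is pending, and each of the other $\lambda$ classes contributes at most $3B$.

For the light class run Algorithm B. By Lemma 3 its covers have weight at most $3B+\log n\cdot B/\log n=4B$.

The classes use disjoint machine time, so the unions of their covers are coherent covers for $J$. No job in these unions had its weight decreased. This gives (a). □

It remains to combine the target values. Scale the weights so that $w_j\ge1$ for all $j$, and let $m:=\lceil\log w(J)\rceil$.

**Algorithm M:**

1. For $i=-1,0,\dots,m$ apply Lemma 5 with $B=2^i$. Call the resulting times *$i$-checkpoints* and the covers $K^i_u$. Add dummy $i$-checkpoints $-\infty$ and $+\infty$ with empty sets.
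2. For a time $t$, let $a_i(t)$ be the last $i$-checkpoint not after $t$ and $b_i(t)$ the first one after $t$. Define
$$S_t:=\bigcup_{i=0}^m\Bigl(\bigl(K^i_{a_i(t)}\cup K^i_{b_i(t)}\bigr)\cap\bigl(J_t\setminus J_{a_{i-1}(t)}\bigr)\Bigr).\tag{4}$$
3. Output the sequence given by Observation 2.

**Theorem 2.** *For every instance, Algorithm M computes in polynomial time a sequence $\pi$ such that*

$$W^\pi(t)\le\bigl(24\lceil\log\log n\rceil+32\bigr)\,W^*(t)\qquad\text{for all }t\ge0.$$

*Hence $\pi$ is within this factor of the optimum of (1) for all $g$ simultaneously.*

*Proof.* The set $S_t$ changes only at release dates and checkpoints, so the running time is polynomial. By Observation 2 and Lemma 1, it suffices to show that the sets $S_t$ are coherent covers of weight at most $8\gamma W^*(t)$.

*Weight.* If $W^*(t)\le2^{i-1}$, then $J_{a_{i-1}(t)}=J_t$ by Lemma 5(b), and term $i$ of (4) is empty. Therefore

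$$w(S_t)\le\sum_{i\ge0:\ 2^i<2W^*(t)}2\gamma\,2^i\le8\gamma\,W^*(t).$$

*Coherence.* Let $j$ belong to term $i$ of $S_t$, and let $r_j\le u\le t$. Since $a_{i-1}(u)\le a_{i-1}(t)$, we have $j\in J_u\setminus J_{a_{i-1}(u)}$. Moreover, $j\in K^i_v$ for some $v\in\{a_i(t),b_i(t)\}$. If $v\le u$, then $v=a_i(u)$. If $v>u$, then $r_j<b_i(u)\le v$, and coherence of the sets $K^i$ gives $j\in K^i_{b_i(u)}$. In both cases $j\in S_u$.

*Covering.* Fix $t$ and let $u_i:=\max\{a_{-1}(t),\dots,a_i(t)\}$. We show by induction that $S_t$ is a cover at time $u_i$, where every set counts as a cover at $-\infty$. For $i=-1$ this holds because the covers $K^{-1}_u$ are empty by Lemma 5(a).

For $i\ge0$ we may assume $u_i=a_i(t)>u_{i-1}$. The set $S_t$ is a cover at time $u_{i-1}$. Since $u_{i-1}\ge a_{i-1}(t)$, it contains all jobs of $K^i_{u_i}$ released after $u_{i-1}$. By Observation 1 it is a cover at time $u_i$.

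Finally, $W^*(t)\le2^m$, so no job is released in $(u_m,t]$. Hence $S_t$ is a cover at time $t$. □

## 3 Lower bounds for known instances

The bounds in this section hold for all preemptive schedules, whether or not they come from a sequence, and regardless of running time. The instances are depth-first traversals of a tree that contains every move an adversary might want to make. The adversary then only has to choose the leaf at which the machine breaks down.

Fix integers $L\ge0$ and $H\ge1$. A word over the alphabet $\{0,\dots,L\}$ is *valid* if, for each $k\le L$, any $2^k$ consecutive letters include a letter that is at least $k$. The nodes of the tree are the valid words $x$ of length $|x|<H$. The root is the empty word, and the children of $x$ are the nodes $xi$.

The *rank* $\operatorname{rk}(x)$ is the largest $k\le L$ such that $x$ ends with $2^k-1$ letters that are all smaller than $k$. The value $k=0$ always qualifies. Notice that $xi$ is valid if and only if $i\ge\operatorname{rk}(x)$. We say that $x$ *spans* its $2^{\operatorname{rk}(x)}$ longest prefixes, including $x$ itself.

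The instance $I(L,H)$ has one job for each node. For $L\ge1$ the number of jobs is $n\le(L+1)^H$. With $\varepsilon:=1/(2n+1)$, let

$$w_x:=2^{\operatorname{rk}(x)},\qquad p_x:=2\varepsilon^{|u|},\quad\text{where $u$ is the shortest prefix spanned by $x$.}$$

The release dates are defined by visiting the root at time 0. A visit of node $x$ consists of three steps:

1. Release job $x$ and let $p_x-\varepsilon^{|x|}>0$ time units pass.
2. Visit the children $xi$ in increasing order of $i$. Call the time at the end of this step $t_x$.
3. Let $\varepsilon^{|x|}$ time units pass.

A visit lasts exactly as long as the total processing time of the subtree. So the released work minus the elapsed time equals $\sum_{h<|x|}\varepsilon^h$ just before $x$ is released, and $\sum_{h\le|v|}\varepsilon^h$ at time $t_v$. For $r_x\le t_v$, the work released in $[r_x,t_v]$ therefore exceeds $t_v-r_x$ by

$$e(x,v):=\sum_{h\le|v|}\varepsilon^h-\sum_{h<|x|}\varepsilon^h.$$

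**Lemma 6.** *For every node $v$ we have $W^*(t_v)\le|v|+1$. In every schedule, some job that spans $v$ is pending at time $t_v$.*

*Proof.* Choose $v$, then the longest prefix of $v$ not yet spanned, and so on. Each prefix of $v$ is spanned exactly once, so the chosen jobs have weight $|v|+1$.

To see that they form a cover at $t_v$, it suffices to check (2) for release dates $s=r_x\le t_v$. If $|x|>|v|$, then $e(x,v)\le0$. Otherwise $e(x,v)<2\varepsilon^{|x|}$. Let $u$ be the prefix of $v$ of length $|x|$. All jobs released in $(r_u,t_v]$ are proper descendants of $u$, so $r_x\le r_u$. The chosen job spanning $u$ is thus released in $[r_x,t_v]$, and its processing time is at least $2\varepsilon^{|x|}$. This proves the first claim.

The jobs released in $[r_v,t_v]$ are those in the subtree of $v$. At least $e(v,v)=\varepsilon^{|v|}$ of their work is left at time $t_v$. Those that do not span $v$ have total processing time at most $2n\varepsilon^{|v|+1}<\varepsilon^{|v|}$. This proves the second claim. □

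*Example 1.* The instance $I(1,2)$ has three jobs: the root and job $1$ have weight 1, and job $0$ has weight 2 and spans the root. Job $0$ is pending at time $t_0$. At the later time $t_1$, job $1$ is pending together with the root or job $0$. So every schedule has pending weight at least 3 at one of these two times, while $W^*\le2$ at both.

Fix a schedule $\sigma$. For each node $u$ choose a job $j_u$ that spans $u$ and is pending at $t_u$, and let $\kappa(u)$ be its rank. A valid word $i_1\cdots i_H$ determines a path with nodes $u_h:=i_1\cdots i_{h-1}$, $h=1,\dots,H$, from the root to a leaf.

**Lemma 7.** *We have $\kappa(u)\ge\operatorname{rk}(u)$ for every node $u$. For every valid word $i_1\cdots i_H$ and its leaf $v=u_H$,*

$$W^\sigma(t_v)\ \ge\sum_{h:\ i_h\ge\kappa(u_h)}2^{\kappa(u_h)}.$$

*Proof.* Either $j_u=u$, or $j_u$ lies in the subtree of a child $ui$. In the second case $i$ is among the last $2^{\kappa(u)}-1$ letters of $j_u$, so $\operatorname{rk}(u)\le i<\kappa(u)$. This proves the first claim.

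It also shows that $j_{u_h}$ is released in $[r_{u_h},r_{u_{h+1}})$ if $h<H$ and $i_h\ge\kappa(u_h)$. For $h=H$ we have $j_v=v$. Hence the jobs counted in the sum are distinct and are released before $t_v$. Each is pending at a time $t_{u_h}\ge t_v$, and therefore also at $t_v$. □

**Theorem 3.** *There are instances with at most $n$ jobs on which every schedule $\sigma$ has a time $t$ with*

$$W^\sigma(t)\ge\bigl(\tfrac12-o(1)\bigr)\log\log n\cdot W^*(t)>0.$$

*There are also instances with at most $n$ jobs, all of weight 1 or 2, on which every schedule $\sigma$ has a time $t$ with*

$$W^\sigma(t)\ge W^*(t)+\bigl(\tfrac14-o(1)\bigr)\log n\cdot w_{\max}.$$

*Proof.* Consider $I(L,H)$ with $H$ a multiple of $2^L$. Start at the root and always choose $i_h:=\kappa(u_h)$. By Lemma 7 the resulting word is valid. For each $k\le L$ it therefore contains at least $H/2^k$ letters that are at least $k$. At its leaf $v$,

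$$W^\sigma(t_v)\ge\sum_{h=1}^H2^{i_h}=H+\sum_{k=1}^L2^{k-1}\,|\{h:i_h\ge k\}|\ge\Bigl(1+\frac L2\Bigr)H,$$

whereas $0<W^*(t_v)\le H$ by Lemma 6.

For the first claim take $H=2^L$ and the largest $L$ with $(L+1)^{2^L}\le n$. Then $L=(1-o(1))\log\log n$. For the second take $L=1$ and the largest even $H\le\log n$. □

Thus Theorems 1 and 2 are both tight up to constant factors. The weights in $I(L,2^L)$ lie between 1 and $2^L$, so the lower bound is also logarithmic in the weight ratio. We next show that randomization cannot make the price of robustness constant.

**Theorem 4.** *There are instances with at most $n$ jobs on which every random schedule $\sigma$ has a time $t$ with*

$$\mathbb E[W^\sigma(t)]\ge\bigl(\tfrac13-o(1)\bigr)\log\log\log n\cdot W^*(t)>0.$$

*Proof.* Let $I_L:=I(L,H)$ with $H=2^{L+1}$. Following Yao's principle [12], we choose a valid word of length $H$ by a random walk. At node $u$, pick the next letter $i\in\{\operatorname{rk}(u),\dots,L\}$ such that

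$$\Pr[i\ge k]=2^{\operatorname{rk}(u)-k}\qquad\text{for }\operatorname{rk}(u)\le k\le L.$$

Let $\rho_L:=\frac1H\,\mathbb E\bigl[\sum_{h=1}^H2^{\operatorname{rk}(u_h)}\bigr]$. For a fixed schedule and given $u_h$, term $h$ in Lemma 7 has expectation $2^{\operatorname{rk}(u_h)}$. So the expected pending weight at the random leaf is at least $\rho_LH$. By averaging, every random schedule for $I_L$ has a leaf $v$ with $\mathbb E[W^\sigma(t_v)]\ge\rho_LH\ge\rho_LW^*(t_v)$.

*Claim.* Let $1\le k\le L$. Any fixed block of $2^{k+1}$ consecutive positions of the walk contains a node of rank at least $k$ with probability at least $4^{-\rho_{k-1}}$.

Assume the claim. Splitting the walk into $H/2^{k+1}$ blocks for each $k$, we obtain

$$\rho_L\ge1+\frac1H\sum_{k=1}^L2^{k-1}\cdot\frac H{2^{k+1}}\cdot4^{-\rho_{k-1}}=1+\frac14\sum_{k=1}^L4^{-\rho_{k-1}}.$$

For $\rho:=\max_{k\le L}\rho_k$ this gives $8^\rho\ge\rho\,4^\rho\ge L/4$, that is, $\rho\ge(\log L-2)/3$. Each of $I_0,\dots,I_L$ has at most $(L+1)^{2^{L+1}}$ jobs. Taking the largest $L$ for which this number is at most $n$ proves the theorem.

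We now prove the claim. At one of the first $2^k$ nodes of the block, the walk picks a letter that is at least $k$. Condition on the walk up to the first such letter, and let $z$ be the node reached. Then $z$ and the next $2^k-1$ nodes lie in the block.

Compare the continuation from $z$ with the walk in $I_{k-1}$, whose nodes $y$ have length at most $2^k-1$. Since the last letter of $z$ is at least $k$, a node $zy$ either has rank at least $k$ or has the rank that $y$ has in $I_{k-1}$. If $|y|=2^k-1$, its rank is at least $k$.

While the ranks agree, each letter below $k-1$ has the same probability in both walks. The letter $k-1$ has half the probability in $I_L$ that it has in $I_{k-1}$. So, until it meets a node of rank at least $k$, we can let the walk in $I_L$ copy the walk in $I_{k-1}$, except that it deviates with probability $1/2$ at each letter $k-1$. If it does not deviate, it meets such a node within the block.

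Let $X$ be the number of letters $k-1$ in the walk in $I_{k-1}$. Then

$$\mathbb E[X]=\mathbb E\Bigl[\sum_{h=1}^{2^k}2^{\operatorname{rk}(u_h)-(k-1)}\Bigr]=2\rho_{k-1}.$$

By Jensen's inequality, the probability of not deviating is at least $\mathbb E[2^{-X}]\ge4^{-\rho_{k-1}}$. □

## 4 Release dates in real time

We now let the release dates be fixed in real time, so that jobs continue to arrive during a breakdown. All jobs are known in advance. The speed of the machine is piecewise constant and changes at most $k$ times. The scheduler sees the current speed but knows neither $k$ nor the future changes. In this section $W^*(t)$ refers to a clairvoyant scheduler that knows the true speeds.

**Algorithm R:** At time 0 and after each change of speed, form the residual instance. It consists of the pending jobs with their remaining processing times and of all future jobs. If the speed is positive, apply Theorem 1 to this instance, assuming that the speed never changes again. Follow the resulting sequence until the next change.

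The analysis rests on the fact that a schedule that is good at all times for one forecast also leaves a good starting position for any other.

**Lemma 8.** *Let $\sigma$ be a schedule for a machine of constant positive speed whose pending weight is always at most $\Delta$ above the minimum. Suppose that from time $\tau$ on the machine follows a different speed profile. Then, for this profile and every $t\ge\tau$, requiring a schedule to agree with $\sigma$ until $\tau$ increases the minimum pending weight at time $t$ by at most $\Delta+w_{\max}$.*

*Proof.* Let $T$ be a minimum cover at time $t$ for the new profile, and let $x:=d_\tau(T)$. Let $Q$ be the set of jobs pending in $\sigma$ at time $\tau$, ordered by their completion times in $\sigma$. Let $S$ be the shortest final segment of $Q$ such that at most $x$ work on $Q\setminus S$ is left at time $\tau$.

Follow $\sigma$ until $\tau$ and then process only jobs outside $S\cup(T\setminus J_\tau)$. As in Observation 1, none of these jobs is pending at time $t$. It remains to show that

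$$w(S)\le w(T\cap J_\tau)+\Delta+w_{\max}.\tag{5}$$

We may assume $S\ne\emptyset$. Let $j$ be the first job of $S$, let $t'$ be its completion time in $\sigma$, and let $P$ be the set pending in $\sigma$ at time $t'$. Then $P\cap J_\tau=S\setminus\{j\}$.

During $[\tau,t']$, the schedule $\sigma$ completes all jobs of $J_{t'}\setminus(J_\tau\cup P)$. By the choice of $S$, it also performs more than $x$ work on jobs of $J_\tau$. This machine time could instead be used for the work $x$ left by the jobs of $J_\tau\setminus T$. Hence $(T\cap J_\tau)\cup(P\setminus J_\tau)$ is a cover at time $t'$ for the original speed. The assumption on $\sigma$ gives

$$w(P)\le w(T\cap J_\tau)+w(P\setminus J_\tau)+\Delta.$$

That is, $w(S\setminus\{j\})\le w(T\cap J_\tau)+\Delta$, and (5) follows. □

**Theorem 5.** *Suppose that all jobs are known in advance, release dates are fixed in real time, and the speed changes at most $k$ times. Algorithm R needs polynomial time per change, and its pending weight $W^R$ satisfies*

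$$W^R(t)\le W^*(t)+3(k+1)(\log n+1)\,w_{\max}\qquad\text{for all }t\ge0.$$

*Proof.* Let $\Delta:=(3\log n+2)\,w_{\max}$. Let $W_i^*(t)$ be the minimum pending weight, under the true speeds, over all schedules that agree with Algorithm R until the $i$-th change. Then $W_0^*=W^*$.

From change $i+1$ on we have $W_{i+1}^*(t)\le W_i^*(t)+\Delta+w_{\max}$. If the speed after change $i$ is positive, this is Lemma 8 for the residual instance. If it is zero, no schedule does any work before change $i+1$, and $W_{i+1}^*(t)=W_i^*(t)$.

Suppose that exactly $i$ changes occur up to time $t$. From the last of them until $t$, the assumed speed is the true speed. So $W^R(t)\le W^*_i(t)+\Delta$, by Theorem 1 if this speed is positive and trivially otherwise. Adding these inequalities gives $W^R(t)\le W^*(t)+(k+1)(\Delta+w_{\max})$. □

## References

1. A. Armbruster, L. Rohwedder, and A. Wiese. A PTAS for minimizing weighted flow time on a single machine. In *Proceedings of STOC*, 2023.
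2. A. Armbruster, L. Rohwedder, and A. Wiese. Simpler constant factor approximation algorithms for weighted flow time – now for any $p$-norm. arXiv:2308.06209, 2023. (An earlier use of bisection of the time axis together with the Lawler–Moore algorithm, there for one fixed objective.)
3. Y. Azar and N. Touitou. Improved online algorithm for weighted flow time. In *Proceedings of FOCS*, 2018.
4. N. Bansal and H.-L. Chan. Weighted flow time does not admit $O(1)$-competitive algorithms. In *Proceedings of SODA*, 2009.
5. N. Bansal and K. Dhamdhere. Minimizing weighted flow time. *ACM Transactions on Algorithms*, 3(4), 2007.
6. N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43(5):1684–1698, 2014.
7. L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie. Universal sequencing on an unreliable machine. *SIAM Journal on Computing*, 41(3):565–586, 2012.
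8. E. L. Lawler and J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Science*, 16(1):77–84, 1969.
9. A. Lindermayr. Weighted flow time does not admit constant-competitive randomized algorithms. arXiv:2611.30319, 2026.
10. A. Marchetti-Spaccamela, N. Megow, M. Skutella, and L. Stougie. Robust sequencing on a single machine. Manuscript.
11. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16(3):687–690, 1968.
12. A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proceedings of FOCS*, pages 222–227, 1977.
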